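\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\sh}[1]{\|#1\|_{\sharp}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{Recovery by Learned Robust PCA:\\ A Short Proof and a Corrected Step-Size Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned Robust PCA (LRPCA) separates a low-rank matrix from sparse outliers by soft-thresholding and scaled gradient descent. Its recovery theorem, due to Cai, Liu and Yin, asserts the linear rate $1-0.6\eta$ for all step sizes $\eta\in[1/4,8/9]$. We give a short, self-contained analysis that never aligns the factors and treats the initialization and the iterations with the same linearization. The theorem turns out to need a correction: a rank-one example refutes it for every $\eta>10/13=0.7692\ldots$ in the stated range. We prove it, with its original hypotheses and constants, for $\eta\in[1/4,0.768]$. On the whole interval $[1/4,8/9]$ we prove recovery at the rate $\max\{1-\eta,2\eta-1\}+0.004$, and we do so for an outlier fraction that is larger by the square root of the rank.
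\end{abstract}

\section{Introduction}\label{sec:intro}

Robust principal component analysis (RPCA) asks for the two summands of an observed matrix
\begin{equation}\label{eq:model}
Y=X_\star+S_\star\in\R^{n_1\times n_2},
\end{equation}
where $X_\star$ has rank $r$ and $S_\star$ is sparse. Cai, Liu and Yin \citep{lrpca} introduced LRPCA for this task, a method whose thresholds and step sizes can be trained. Their main theorem \citep[Theorem~1]{lrpca} concerns a $\mu$-incoherent $X_\star$ with condition number $\kappa$ and an $\alpha$-sparse $S_\star$ with $\alpha\le 1/(10^4\mu r^{3/2}\kappa)$. It states that, with the thresholds \eqref{eq:thresholds} below and any fixed step size $\eta\in[\frac14,\frac89]$, the iterates obey
\begin{equation}\label{eq:claim}
\|L_kR_k^\top-X_\star\|_\fro\le0.03\,(1-0.6\eta)^k\sigma_r(X_\star)
\quad\text{and}\quad
\supp(S_k)\subseteq\supp(S_\star).
\end{equation}

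The conclusion involves the factors only through their product. The proof in \citep{lrpca} nevertheless follows $L_k$ and $R_k$ separately, so it must align them with the true factors at every step and control how the alignment moves. Two questions arise: \emph{Can the product be analyzed directly?} and \emph{For which step sizes is the rate $1-0.6\eta$ correct?} A direct analysis is much shorter, and it exposes a component of the error that is multiplied by $1-2\eta$ at each step. Because of this component, \eqref{eq:claim} is false for $\eta>10/13$.

\paragraph{Related work.}
The aligned factor distance comes from the analysis of scaled gradient descent (ScaledGD) by Tong, Ma and Chi \citep{tong}, who assume $\eta\le2/3$. The proof in \citep{lrpca} has nine lemmata and imports six estimates from \citep{tong}. The extended version \citep{lrmc} restates the theorem with the same step sizes and uses the same distance. Its tensor counterpart \citep{dong} also relies on optimal alignments. We know of no earlier proof for LRPCA that avoids them.

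Several of our ingredients have precedents. Zhang and Yang \citep{zhang} study RPCA on the manifold of rank-$r$ matrices, without factors, for a different algorithm. The product of the ScaledGD factors is studied by Jia et al.\ \citep{jia} for matrix factorization and by Li and Huang \citep{li} for matrix sensing. The latter save a factor $\sqrt r$ by first contracting the spectral error, with step sizes at most $1/32$, and then return to the factor distance. Our norm $\sh{\cdot}$ is a variant of the ``sharp-norm'' used by J.-F.~Cai, Lu and You \citep{sharp} for Riemannian matrix completion. Our thresholding lemma collects known facts from \citep[Lemmata~5 and~6, proof of Theorem~4]{lrpca} and \citep[Lemma~4]{altproj}, and our formula for a difference of projections is classical \citep{wedin}. We reprove what we need from these sources.

\paragraph{Contribution.}
\begin{enumerate}
\item We prove \eqref{eq:claim} under the original hypotheses for $\eta\in[\frac14,0.768]$, using two elementary lemmata and one scalar recursion. The only outside results are Weyl's inequality and the optimality of the truncated SVD.
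\item The same proof gives recovery for every $\eta\in[\frac14,\frac89]$ at a corrected rate. It needs only $\alpha\le1/(10^4\mu r\kappa)$ and covers rectangular matrices directly (Theorem~\ref{thm:main}).
\item We show that \eqref{eq:claim} fails for every $\eta\in(\frac{10}{13},\frac89]$, so no proof can cover the printed range. For these step sizes our rate is within $0.004$ of the best possible (Theorem~\ref{thm:counter}).
\end{enumerate}

\paragraph{Notation.}
We write $\|M\|_2$ and $\|M\|_\fro$ for the spectral and Frobenius norms, $\|M\|_\infty$ for the largest absolute entry, and $\|M\|_{2,\infty}$ for the largest Euclidean norm of a row. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, and its pseudoinverse is $M^\dagger$. Finally, $\kappa:=\sigma_1(X_\star)/\sigma_r(X_\star)$ and $a\vee b:=\max\{a,b\}$.

\section{The method in product form}\label{sec:method}

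We recall the steps of LRPCA, express them through $X_k:=L_kR_k^\top$, and then state the results.

\paragraph{Updating $S$.}
Let $\cS_\zeta$ apply the map $x\mapsto\sign(x)\max\{|x|-\zeta,0\}$ to each entry. The outlier estimate is $S_{k+1}=\cS_{\zeta_{k+1}}(Y-X_k)$. Throughout, the thresholds are those of \citep[Theorem~1]{lrpca}:
\begin{equation}\label{eq:thresholds}
\zeta_0=\|X_\star\|_\infty,\qquad \zeta_{k+1}=\|X_k-X_\star\|_\infty\quad(k\ge0).
\end{equation}

\paragraph{Updating $X$.}
With the residual $G:=X_k+S_{k+1}-Y$, the new factors are
\[
L_{k+1}=L_k-\eta\,GR_k(R_k^\top R_k)^{-1},\qquad
R_{k+1}=R_k-\eta\,G^\top L_k(L_k^\top L_k)^{-1}.
\]
If $X_k$ has rank $r$, both inverses exist and $X_k^\dagger=R_k(R_k^\top R_k)^{-1}(L_k^\top L_k)^{-1}L_k^\top$. Multiplying the two updates then gives
\begin{equation}\label{eq:product}
X_{k+1}=X_k-\eta\,(PG+GQ)+\eta^2\,GX_k^\dagger G,
\end{equation}
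where $P=X_kX_k^\dagger$ and $Q=X_k^\dagger X_k$ are the orthogonal projections onto the column and row spaces of $X_k$.

\paragraph{Initialization.}
Set $S_0=\cS_{\zeta_0}(Y)$ and let $X_0=U_0\Sigma_0V_0^\top$ be the rank-$r$ truncated SVD of $Y-S_0$. The first factors are $L_0=U_0\Sigma_0^{1/2}$ and $R_0=V_0\Sigma_0^{1/2}$.

\subsection{Theoretical results}

The model assumptions are the same as in \citep{lrpca}.

\begin{assumption}[$\mu$-incoherence]\label{as:inc}
The matrix $X_\star$ has rank $r$, and its compact SVD $U_\star\Sigma_\star V_\star^\top$ satisfies $\|U_\star\|_{2,\infty}\le\sqrt{\mu r/n_1}$ and $\|V_\star\|_{2,\infty}\le\sqrt{\mu r/n_2}$.
\end{assumption}

\begin{assumption}[$\alpha$-sparsity]\label{as:sparse}
Each row of $S_\star$ has at most $\alpha n_2$ nonzero entries, and each column has at most $\alpha n_1$.
\end{assumption}

\begin{theorem}[Guaranteed recovery]\label{thm:main}
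Let Assumptions~\ref{as:inc} and~\ref{as:sparse} hold with $\alpha\le1/(10^4\mu r\kappa)$. Run LRPCA with the thresholds \eqref{eq:thresholds} and a fixed step size $\eta\in[\frac14,\frac89]$, and put
\[
\tau:=\max\{1-\eta,\,2\eta-1\}+40\eta\,\alpha\mu r .
\]
Then all iterates are well defined, and for every $k\ge0$,
\begin{equation}\label{eq:main}
\|L_kR_k^\top-X_\star\|_\fro\le100\,\alpha\mu r^{3/2}\kappa\,\tau^k\sigma_r(X_\star)
\quad\text{and}\quad\supp(S_k)\subseteq\supp(S_\star).
\end{equation}
In particular, if $\alpha\le1/(10^4\mu r^{3/2}\kappa)$ and $\eta\in[\frac14,0.768]$, then \eqref{eq:claim} holds, even with $0.01$ in place of $0.03$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

The term $2\eta-1$ in the rate cannot be avoided.

\begin{theorem}[Failure at large step sizes]\label{thm:counter}
Let $n\ge10^4$, $X_\star=\frac1n\mathbf 1\mathbf 1^\top\in\R^{n\times n}$ and $S_\star=-\frac1nI$, so that $r=\mu=\kappa=\sigma_r(X_\star)=1$ and $\alpha=1/n$. For $\eta\in[\frac23,\frac89]$, LRPCA with the thresholds \eqref{eq:thresholds} satisfies
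\[
\|L_kR_k^\top-X_\star\|_\fro\ge\frac1n\Big(2\eta-1-\frac5n\Big)^k\qquad(k\ge0).
\]
Consequently, for each $\eta\in(\frac{10}{13},\frac89]$, some instance meets all hypotheses of \citep[Theorem~1]{lrpca} and violates the error bound in \eqref{eq:claim}.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:counter}.
\end{proof}

For example, take $\eta=8/9$, $n=10^4$ and $k=12$. The error exceeds $4.8\cdot10^{-6}$, while \eqref{eq:claim} would place it below $3.3\cdot10^{-6}$. The correction does not weaken the best guaranteed speed of LRPCA. At $\eta=2/3$, Theorem~\ref{thm:main} gives $\tau<0.34$, whereas the smallest rate asserted in \eqref{eq:claim} is $7/15$.

\paragraph{Technical innovation.}
Let $E=X_k-X_\star$, and let $\Pi E$ be its projection onto both the column and the row space of $X_\star$. The proof rests on one relation,
\[
PG+GQ=E+\Pi E+\text{a small remainder}.
\]
Inserted in \eqref{eq:product}, it shows that a step multiplies $E-\Pi E$ by $1-\eta$ and $\Pi E$ by $1-2\eta$, up to small terms. At the initialization its left side is zero, because the residual of a truncated SVD is orthogonal to the retained singular vectors. The same relation therefore bounds the initial error. We measure the remainder in a norm that controls rows and columns as well as the spectrum, so no separate induction for incoherence is needed.

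\paragraph{Limitations.}
We do not decide whether the error bound in \eqref{eq:claim} holds for all admissible instances when $0.768<\eta\le10/13$, an interval of length less than $0.0013$. There our rate exceeds $1-0.6\eta$ by at most $0.0031$. As in \citep{lrpca}, the thresholds \eqref{eq:thresholds} depend on $X_\star$, and nothing is claimed about trained parameters.

\section{Conclusion and future work}

The recovery guarantee of LRPCA reduces to one linearization of the product of its factors. This view removes the alignment matrices, relaxes the sparsity condition by $\sqrt r$, and identifies the correct rate at large step sizes. It would be interesting to extend it to partial observations \citep{lrmc} and to tensors \citep{dong}.

\appendix

\section{Proofs}\label{sec:proofs}

Assumptions~\ref{as:inc} and~\ref{as:sparse} and the thresholds \eqref{eq:thresholds} are in force throughout. Multiplying $X_\star$ and $S_\star$ by a positive constant multiplies every $X_k$ and $S_k$ by that constant, so we normalize $\sigma_r(X_\star)=1$. We use two standard facts. Weyl's inequality says that $\sigma_r(A+B)\ge\sigma_r(A)-\|B\|_2$. The Eckart--Young--Mirsky theorem says that the rank-$r$ truncated SVD of a matrix is a nearest matrix of rank at most $r$ in the spectral norm.

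\paragraph{More notation.}
Put $\theta:=\alpha\mu r$, $E_k:=X_k-X_\star$, $P_\star:=U_\star U_\star^\top$ and $Q_\star:=V_\star V_\star^\top$. For a matrix $A$ with $m$ rows, define the norm
\[
\nu(A):=\|A\|_2\vee\sqrt{\frac{m}{\mu r}}\,\|A\|_{2,\infty}.
\]
Assumption~\ref{as:inc} and the definition give
\begin{equation}\label{eq:rule}
\nu(P_\star)=\nu(Q_\star)=1,\qquad\nu(AB)\le\nu(A)\|B\|_2 .
\end{equation}
If $AB$ has size $n_1\times n_2$, then Cauchy--Schwarz applied to each entry gives
\begin{equation}\label{eq:entry}
\sqrt{n_1n_2}\,\|AB\|_\infty\le\mu r\,\nu(A)\,\nu(B^\top).
\end{equation}
For $M\in\R^{n_1\times n_2}$, define a projection $\Pi$ and two norms by
\[
\Pi M:=P_\star MQ_\star,\qquad
\sh M:=\nu(M)\vee\nu(M^\top),\qquad
\Phi(M):=\sh{M-\Pi M}+\sh{\Pi M}.
\]
By \eqref{eq:rule} and the triangle inequality,
\begin{equation}\label{eq:compare}
\sh{\Pi M}\le\|M\|_2\le\sh M\le\Phi(M)\le\sh M+2\|M\|_2\le3\sh M .
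\end{equation}
Finally, call $D\in\R^{n_1\times n_2}$ \emph{$\delta$-small} if $\|D\|_2\le\delta$ and, for all $A,B$ of compatible sizes, $\nu(DA)\le\delta\nu(A)$ and $\nu(D^\top B)\le\delta\nu(B)$.

\subsection{Proof of Theorem~\ref{thm:main}}

The next two statements are proved in Sections~\ref{sec:local} and~\ref{sec:init}.

\begin{theorem}[Local linear convergence]\label{thm:local}
If $\theta\le10^{-4}$, $\eta\in[\frac14,\frac89]$ and $\Phi(E_0)\le0.002$, then all iterates are well defined and $\Phi(E_k)\le4\tau^k\Phi(E_0)$ for all $k\ge0$.
\end{theorem}

\begin{theorem}[Guaranteed initialization]\label{thm:init}
If $\theta\kappa\le10^{-4}$, then $\Phi(E_0)\le17\theta\kappa$.
\end{theorem}

The outliers enter the analysis only through the following lemma.

\begin{lemma}[Thresholding]\label{lm:threshold}
Let $X\in\R^{n_1\times n_2}$, $\zeta=\|X-X_\star\|_\infty$ and $S=\cS_\zeta(Y-X)$. Then $\supp(S)\subseteq\supp(S_\star)$, and $D:=S-S_\star$ is $\delta$-small with $\delta=2\alpha\sqrt{n_1n_2}\,\zeta$.
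\end{lemma}
\begin{proof}
Each entry of $Y-X$ is within $\zeta$ of the corresponding entry of $S_\star$. Hence $S$ and $D$ vanish outside $\Omega:=\supp(S_\star)$. Thresholding moves an entry by at most $\zeta$, so $\|D\|_\infty\le2\zeta$. For unit vectors $u,v$,
\[
|u^\top Dv|\le2\zeta\Big(\sum_{(i,j)\in\Omega}u_i^2\Big)^{1/2}\Big(\sum_{(i,j)\in\Omega}v_j^2\Big)^{1/2}\le2\zeta\sqrt{\alpha n_2}\sqrt{\alpha n_1}=\delta .
\]
Thus $\|D\|_2\le\delta$. A row of $DA$ combines at most $\alpha n_2$ rows of $A$ with coefficients of size at most $2\zeta$, so $\sqrt{n_1}\|DA\|_{2,\infty}\le\delta\sqrt{n_2}\|A\|_{2,\infty}$. Together these give $\nu(DA)\le\delta\nu(A)$. The argument for $D^\top$ is the same.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:init} gives $\Phi(E_0)\le17\theta\kappa<0.002$, so Theorem~\ref{thm:local} applies. Since $\rank(E_k)\le2r$,
\[
\|E_k\|_\fro\le\sqrt{2r}\,\Phi(E_k)\le68\sqrt{2r}\,\theta\kappa\,\tau^k\le100\,\alpha\mu r^{3/2}\kappa\,\tau^k .
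\]
The support inclusion is Lemma~\ref{lm:threshold}, with $X=0$ for $k=0$ and $X=X_{k-1}$ otherwise. For the last assertion, $40\theta\le0.004$ gives $\tau\le\max\{1-0.996\eta,\ 2.004\eta-1\}$. This is at most $1-0.6\eta$ whenever $2.604\eta\le2$, which includes all $\eta\le0.768$.
\end{proof}

\subsection{Auxiliary lemma}

The next lemma requires the error to be small only in the spectral norm. This is what allows us to apply it to the initialization.

\begin{lemma}[Linearization]\label{lm:linear}
Let $X=X_\star+E$ have rank at most $r$, with $\|E\|_2\le\frac13$. Put $\varepsilon:=\sh E$, $P:=XX^\dagger$ and $Q:=X^\dagger X$. Then:
\begin{enumerate}
\item[(a)] $\rank(X)=r$, $\|X^\dagger\|_2\le\frac32$, and $\nu(P)\vee\nu(Q)\le1+4\varepsilon$.
\item[(b)] $\sqrt{n_1n_2}\,\|E\|_\infty\le\mu r(3+8\varepsilon)\varepsilon$.
\item[(c)] If $D$ is $\delta$-small and $G=E+D$, then
\[
PG+GQ=E+\Pi E+\Delta\qquad\text{with}\qquad\sh\Delta\le8\varepsilon\|E\|_2+2(1+4\varepsilon)\delta .
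\]
\end{enumerate}
\end{lemma}
\begin{proof}
Transposing all matrices preserves the hypotheses and exchanges $(P,P_\star)$ with $(Q,Q_\star)$. We refer to this as symmetry. Note also that $\nu((I-P_\star)E)\le2\varepsilon$ by \eqref{eq:rule}.

(a) Weyl's inequality gives $\sigma_r(X)\ge\frac23$, which proves the first two claims. Since $(I-P_\star)X_\star=0$, $X^\top(I-P)=0$ and $P_\star=P_\star(X_\star^\dagger)^\top X_\star^\top$, we have
\[
P-P_\star=(I-P_\star)P-P_\star(I-P)=(I-P_\star)EX^\dagger+P_\star(X_\star^\dagger)^\top E^\top(I-P).
\]
As $\|X_\star^\dagger\|_2=1$, \eqref{eq:rule} bounds $\nu$ of the right side by $2\varepsilon\cdot\frac32+\varepsilon$. By symmetry,
\begin{equation}\label{eq:proj}
\nu(P-P_\star)\vee\nu(Q-Q_\star)\le4\varepsilon ,
\end{equation}
and the third claim follows.

(b) From $(I-P_\star)X_\star=0$ and $X(I-Q)=0$ we get $(I-P_\star)E(I-Q)=0$, that is,
\begin{equation}\label{eq:split}
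E=P_\star E+(I-P_\star)EQ .
\end{equation}
Applying \eqref{eq:entry} to both terms gives $\sqrt{n_1n_2}\,\|E\|_\infty\le\mu r\big(\varepsilon+2\varepsilon(1+4\varepsilon)\big)$.

(c) By \eqref{eq:split}, $EQ-E=P_\star EQ-P_\star E$. Therefore
\[
\Delta=(P-P_\star)E+P_\star E(Q-Q_\star)+PD+DQ .
\]
By \eqref{eq:rule} and \eqref{eq:proj}, each of the first two terms has $\nu$-norm at most $4\varepsilon\|E\|_2$. By (a) and $\delta$-smallness, each of the last two has $\nu$-norm at most $(1+4\varepsilon)\delta$. Symmetry gives the same total bound for $\nu(\Delta^\top)$.
\end{proof}

\subsection{Proof of local linear convergence}\label{sec:local}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Write $\phi_k:=\Phi(E_k)$. Suppose that $X_k$ is defined and $\phi_k\le0.002$. Lemma~\ref{lm:linear} applies to $X_k$ with $\varepsilon=\sh{E_k}\le\phi_k$. In particular $X_k$ has rank $r$, so the next iterate is defined. The residual is $G=E_k+D$ with $D=S_{k+1}-S_\star$. By Lemmata~\ref{lm:threshold} and~\ref{lm:linear}(b), $D$ is $\delta$-small with
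\[
\delta\le2\theta(3+8\varepsilon)\varepsilon\le6.1\,\theta\varepsilon\le0.001\,\varepsilon .
\]
Substituting Lemma~\ref{lm:linear}(c) into \eqref{eq:product} yields
\begin{equation}\label{eq:step}
E_{k+1}=(1-\eta)(E_k-\Pi E_k)+(1-2\eta)\,\Pi E_k-\eta\Delta+\eta^2GX_k^\dagger G ,
\end{equation}
where $\sh\Delta\le8\varepsilon^2+13\theta\varepsilon$. Since $X_k^\dagger=QX_k^\dagger$,
\[
\nu(GX_k^\dagger G)\le\nu(GQ)\,\|X_k^\dagger\|_2\|G\|_2\le\big(\varepsilon+(1+4\varepsilon)\delta\big)\cdot\tfrac32\,(\varepsilon+\delta)\le2\varepsilon^2,
\]
and by symmetry $\sh{GX_k^\dagger G}\le2\varepsilon^2$. By the definition of $\Phi$, the sum of the first two terms of \eqref{eq:step} has $\Phi$-norm at most $\max\{1-\eta,2\eta-1\}\phi_k$. Using \eqref{eq:compare} for the other two, we obtain
\begin{equation}\label{eq:recursion}
\phi_{k+1}\le\max\{1-\eta,2\eta-1\}\,\phi_k+3\eta\,(13\theta\phi_k+10\phi_k^2)\le(\tau+30\phi_k)\,\phi_k .
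\end{equation}

Now $\frac13\le\tau\le0.79$ and $30\phi_k\le0.06$, so $\phi_{k+1}\le0.85\phi_k$. By induction, all iterates are defined, \eqref{eq:recursion} holds for every $k$, and $\sum_j\phi_j\le0.002/0.15=1/75$. Iterating \eqref{eq:recursion} gives
\[
\phi_k\le\tau^k\phi_0\prod_{j<k}(1+90\phi_j)\le\exp(1.2)\,\tau^k\phi_0\le4\tau^k\phi_0 .\qedhere
\]
\end{proof}

\subsection{Proof of guaranteed initialization}\label{sec:init}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
Applying \eqref{eq:entry} and \eqref{eq:rule} to $X_\star=(P_\star X_\star)Q_\star$ gives $\sqrt{n_1n_2}\,\|X_\star\|_\infty\le\mu r\kappa$. By Lemma~\ref{lm:threshold} with $X=0$, the matrix $D:=S_0-S_\star$ is therefore $\delta$-small with $\delta:=2\theta\kappa\le2\cdot10^{-4}$.

The matrix $X_0$ is the truncated SVD of $Y-S_0=X_\star-D$, and its residual is $G:=X_0-(Y-S_0)=E_0+D$. Since $X_\star$ has rank $r$, optimality gives $\|G\|_2\le\|D\|_2\le\delta$. Hence $\|E_0\|_2\le2\delta$, and Lemma~\ref{lm:linear} applies to $X_0$. As $-G$ is the discarded part of the SVD, we have $PG=GQ=0$. Part (c) thus reads $E_0=-\Pi E_0-\Delta$, and $\varepsilon=\sh{E_0}$ satisfies
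\[
\varepsilon\le2\delta+16\varepsilon\delta+2(1+4\varepsilon)\delta=4\delta+24\delta\varepsilon .
\]
Since $24\delta<0.005$, this forces $\varepsilon\le4.1\delta$. By \eqref{eq:compare}, $\Phi(E_0)\le\varepsilon+2\|E_0\|_2\le8.1\delta\le17\theta\kappa$.
\end{proof}

\section{Large step sizes}\label{sec:counter}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Write $J:=X_\star$. This is an orthogonal projection with $\|J\|_\fro=1$. All entries of $Y=J-I/n$ lie in $[0,\zeta_0]$, where $\zeta_0=1/n$, so $S_0=0$. The eigenvalue of $Y$ on $\mathbf 1$ is $1-1/n$, and all others equal $-1/n$. Hence $X_0=(1-1/n)J$.

Suppose that $X_k=(1+t)J$ with $|t|\le1/n$. Then $\zeta_{k+1}=|t|/n$ and $Y-X_k=-tJ-I/n$, so
\[
S_{k+1}=-\frac{1+t-|t|}{n}\,I,\qquad G=tJ+\frac{|t|-t}{n}\,I .
\]
Thus $JG=GJ=gJ$ with $g:=t+(|t|-t)/n$. Note that $|g|\le|t|$ and $|g-t|\le2|t|/n$. In \eqref{eq:product} we have $P=Q=J$ and $X_k^\dagger=J/(1+t)$. It follows that $X_{k+1}=(1+t')J$, where
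\[
t'=t-2\eta g+\frac{\eta^2g^2}{1+t},\qquad
|t'-(1-2\eta)t|\le\Big(\frac{4\eta}{n}+\frac{\eta^2}{n-1}\Big)|t|\le\frac5n\,|t| .
\]
Therefore $(2\eta-1-5/n)|t|\le|t'|\le|t|$, and the lower bound follows by induction.

If $\eta>10/13$, choose $n\ge10^4$ with $5/n<2.6\eta-2$. Then $2\eta-1-5/n>1-0.6\eta$, so $\|X_k-X_\star\|_\fro/(1-0.6\eta)^k\to\infty$. This contradicts \eqref{eq:claim}.
\end{proof}

\begin{remark}
The step of \citep{lrpca} that fails is the bound on the term $\mathfrak R_1$ in the proof of its Lemma~11. That bound is quoted from \citep{tong}, where $\eta\le2/3$, and is then used up to $\eta=8/9$. To see the failure directly, take $r=1$ and $\sigma_1(X_\star)=1$, and let both factors be $1+s$ times the true ones. Then $\mathfrak R_1=\big(1-\eta-\eta/(1+s)\big)^2s^2$. For $\eta=8/9$ and small $s\ne0$ this exceeds $0.6s^2$, while the quoted bound is below $0.05s^2$.
\end{remark}

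\end{document}
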